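# Limits of inference for U-statistic parameters under measurement error: optimal rates and a golden-ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastian and Bissantz (2025) estimate the mean of a bounded U-statistic kernel from noisy data by plugging in a flat-top deconvolution estimator, and they calibrate tests by the bootstrap. We determine how far this approach can be taken. We assume that the error law is known, symmetric and regularly ordinary smooth of order $\beta$, and that the latent density has $L^1$-smoothness $s$.

If $s/\beta\ge(1+\sqrt5)/2$, a bootstrap with two bandwidths consistently estimates the law of the estimation error for every bounded nondegenerate kernel. Below this threshold there is a single bounded kernel for which, whatever deterministic bandwidths $h_n>e^{-n}$ are used, every estimator of that law is inconsistent at some fixed density. For the ordinary bootstrap the threshold is $s/\beta=2$.

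We also show that the worst-case minimax risk over kernels of order $m$ with $p$-th moment at most one is of order $\min\{1,m\,n^{-s/(2s+2\beta)}\}^{1-1/p}$. For Laplace errors and $s=2$, we construct a bounded kernel for which the test of Bastian and Bissantz rejects a true null hypothesis with probability tending to one along a subsequence.

## 1 Introduction

Many quantities can only be observed in the contaminated form
$$Z_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here the $X_i\in\mathbb R^d$ have an unknown density $f$, the errors have a known density $\psi$, and all these variables are independent. Measures of association of the latent variables are often of the form
$$\theta=\theta(f)=\int k(x_1,\dots,x_m)f(x_1)\cdots f(x_m)\,dx$$
with a symmetric kernel $k$ of order $m$.

**Our question comes from a recent proposal for detecting relevant correlations.** In a study of Hot Jupiters, Bastian and Bissantz (2025) test
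$$H_0(\Delta):|\theta|\le\Delta\qquad\text{against}\qquad H_1(\Delta):|\theta|>\Delta$$
by means of $\hat\theta_h=\theta(\hat f_h)$, where $\hat f_h$ is a deconvolution estimator with bandwidth $h$. They take $d=m=2$, densities with integrable second derivatives, and errors whose characteristic function decays like $|t|^{-\beta}$. For every bounded kernel they state a central limit theorem and a bootstrap theorem, under the bandwidth conditions
$$\sqrt n\,h^{1+\beta}\to\infty,\qquad \sqrt n\,h^{3+\beta}\to0. \tag{2}$$
The resulting rate is slower than $n^{-1/(3+\beta)}$. They also suggest extensions to higher orders and to unbounded kernels. We ask which rate is optimal at this level of generality, and when the law of $\hat\theta_h-\theta$ can be estimated at all.

**Our Contributions:**

Let $s$ denote the smoothness of $f$. The precise conditions are in Assumption 2.1.

1. We find the worst-case minimax rate for all sample sizes, orders and moment conditions. For bounded kernels of fixed order and $s=2$ it is $n^{-1/(2+\beta)}$, in every dimension.
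2. Our main result concerns deterministic bandwidths $h_n>e^{-n}$. The law of $\hat\theta_h-\theta$ can be made consistently estimable for every bounded nondegenerate kernel exactly when
$$s\ge\phi\beta,\qquad \phi=\tfrac12(1+\sqrt5).$$
The ordinary bootstrap achieves this exactly when $s\ge2\beta$. A bootstrap with a second bandwidth covers the range in between.
3. It follows that the limit theorems of Bastian and Bissantz do not hold in the generality stated. Section 3 gives the details.

*The golden ratio has a short heuristic explanation.* The Fourier coefficient of $f$ at frequency $T$ can be as large as about $T^{-s}$, and it is estimated with standard error $T^\beta/\sqrt n$. It is therefore invisible beyond $S=n^{1/(2s+2\beta)}$. To keep the invisible bias below $n^{-1/2}$, the estimator must retain all frequencies up to $T=n^{1/(2s)}$.

A kernel that couples $S$ with $T$ then produces an error of the form $n^{-1}(ST)^\beta(\zeta_1+\mu)\zeta_2$, where $\zeta_1,\zeta_2$ are Gaussian and $\mu$ cannot be learned. This term is harmless when $(ST)^\beta\lesssim\sqrt n$, that is, when $\beta/s+\beta/(s+\beta)\le1$. The last inequality is $s\ge\phi\beta$.

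**Further Related Literature:**

Optimal rates for density deconvolution go back to Fan (1991), whose weighted chi-square argument we use. Linear functionals are treated by Butucea and Comte (2009) and Pensky (2017), and $\int f^2$ by Butucea (2007). Our rate bound for bounded kernels of order one is of this classical type. Kitagawa et al. (2018) correct rank correlations for errors of small variance.

*On the resampling side*, the ordinary bootstrap is known to fail for degenerate U-statistics (Bretagnolle, 1983), and Arcones and Giné (1992) show how to repair it. For semiparametric estimators with small bandwidths it inflates the quadratic variance (Cattaneo et al., 2014) but reproduces the diagonal bias (Cattaneo and Jansson, 2018). Both effects appear below. Resampling around a smoother pilot estimate is an idea found in Härdle and Marron (1991).

The closest impossibility results that we know are those of Leeb and Pötscher (2006) and Menzel (2021), the latter also involving products of Gaussian variables. They concern other models and rule out *uniformly* consistent estimation of a sampling distribution. We rule out pointwise consistency, and we locate the smoothness at which the obstruction disappears.

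**Outline.** Section 2 states the results and Section 3 applies them to the setting of Bastian and Bissantz. Section 4 contains the proofs.

## 2 Results

Write $\Phi_u(t)=\int e^{i\langle t,x\rangle}u(x)\,dx$. For a smoothing kernel $K$ define
$$\Phi_{D_h}(t)=\frac{\Phi_K(ht)}{\Phi_\psi(t)},\qquad \hat f_h(x)=\frac1n\sum_{i=1}^nD_h(x-Z_i),\qquad \hat\theta_h=\theta(\hat f_h).$$
Then $\int\hat f_h=1$ and $\mathbb E\hat f_h=f_h:=K_h*f$, where $K_h=h^{-d}K(\cdot/h)$.

**Assumption 2.1.**

- **(A1)** $\Phi_K$ is even and infinitely differentiable, with values in $[0,1]$. It equals one on $[-t_0,t_0]^d$ for some $t_0\in(0,1)$ and vanishes outside $[-1,1]^d$.
- **(A2)** $\psi$ is even, and for some $\beta>0$ and all multi-indices $\nu$,
$$\Phi_\psi(t)\ge c(1+|t|)^{-\beta},\qquad |\partial^\nu\Phi_\psi(t)|\le C_\nu(1+|t|)^{-\beta-|\nu|}.$$
- **(A3)** For a given $s>0$ and $l=\lfloor s\rfloor$, the weak derivatives of $f$ up to order $l$ are integrable. For $|\nu|=l$, they satisfy $\|\partial^\nu f(\cdot+y)-\partial^\nu f\|_1=o(|y|^{s-l})$ as $y\to0$.
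- **(A4)** The kernel $k$ is bounded, has fixed order $m\ge2$, and is nondegenerate. This means that $\operatorname{Var}k_f(X_1)>0$, where $k_f(x)=\mathbb E\,k(x,X_2,\dots,X_m)$.

Condition (A1) describes the smooth flat-top kernels used by Bastian and Bissantz. Condition (A2) holds for $\Phi_\psi(t)=(1+t^\top\Sigma t/2)^{-\beta/2}$ with $\Sigma$ positive definite, and $\beta=2$ gives the multivariate Laplace law. For integer $s$, (A3) only says that $f$ has $s$ integrable derivatives. Without nondegeneracy the ordinary bootstrap can fail even for error-free data.

Let $\mathcal F_L$ be the set of densities that satisfy (A3) and
$$\|f\|_{(s)}:=\sum_{|\nu|\le l}\|\partial^\nu f\|_1+\sum_{|\nu|=l}\sup_{y\ne0}\frac{\|\partial^\nu f(\cdot+y)-\partial^\nu f\|_1}{|y|^{s-l}}\le L.$$
For $p\in(1,\infty]$ put
$$\mathcal R_n(m,p)=\sup_k\ \inf_{\tilde\theta}\ \sup\Big\{\mathbb E_f|\tilde\theta-\theta(f)|:\ f\in\mathcal F_L,\ \|k\|_{L^p(f^{\otimes m})}\le1\Big\}.$$
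Here $k$ ranges over all symmetric kernels of order $m$, and $\tilde\theta$ over all estimators in model (1). Set $r_n=n^{-s/(2s+2\beta)}$.

**Theorem 2.1.** *Assume (A1) and (A2), and let $s>0$.*

*(a) If $L$ is sufficiently large, there are $c,C>0$, not depending on $n,m,p$, such that*
$$c\min\{1,mr_n\}^{1-1/p}\le\mathcal R_n(m,p)\le C\min\{1,mr_n\}^{1-1/p}.$$

*(b) For every positive sequence $\eta_n\to0$ there is a bounded kernel of order two with the following property. For any estimators $\tilde\theta_n$, some $f$ satisfying (A3) has*
$$\limsup_n\mathbb P_f\big(|\tilde\theta_n-\theta|>\eta_nr_n\big)\ge1/4.$$

*(c) If $k$ is fixed and bounded, (A3) holds, $h\le1$ and $nh^{2\beta}\ge1$, then*
$$\hat\theta_h-\theta=O_{\mathbb P}(h^s+n^{-1/2}h^{-\beta}).$$

By (c), the plug-in estimator attains $r_n$ with $h=n^{-1/(2s+2\beta)}$. By (b), no faster rate holds for all bounded kernels, even with the kernel and the density fixed.

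Without measurement error, the usual U-statistic has risk at most $\sqrt{m/n}$ once $p\ge2$. With measurement error, the factor $\sqrt m$ becomes $m$ for bounded kernels, and every finite $p$ costs a power of $n$.

### 2.1 A Bootstrap Procedure with Two Bandwidths

Given $k$ and deterministic bandwidths $h=h_n$, let
$$G_{n,f}(t)=\mathbb P_f(\hat\theta_h-\theta\le t).$$
We call an estimator $\hat G_n$ *consistent at $f$* if $\|\hat G_n-G_{n,f}\|_\infty\to0$ in $\mathbb P_f$-probability. This definition requires neither a normalisation nor a limit law.

Let $\hat f_h^*$ be computed from $n$ draws with replacement from the data. For a pilot bandwidth $b$ define
$$\hat\theta^*_{h,b}=\theta\big(\hat f_b+\hat f_h^*-\hat f_h\big),\qquad \hat G_n(t)=\mathbb P\big(\hat\theta^*_{h,b}-\hat\theta_b\le t\mid Z_1,\dots,Z_n\big). \tag{3}$$
The choice $b=h$ gives the ordinary bootstrap.

**Theorem 2.2.** *Assume (A1)–(A4) and let $h\asymp n^{-1/(2s)}$. The estimator (3) is consistent at $f$ in each of the following cases:*

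*(a) $s\ge\phi\beta$ and $b\asymp n^{-1/(2s+2\beta)}$;*

*(b) $s\ge2\beta$ and $b=h$.*

In case (a) the error need not be asymptotically normal. We write $q_\alpha^*$ for the $\alpha$-quantile of $\hat G_n$, where $0<\alpha<1$.

**Corollary 2.3.** *Under the conditions of Theorem 2.2, the interval $[\hat\theta_h-q^*_{1-\alpha/2},\ \hat\theta_h-q^*_{\alpha/2}]$ has limiting coverage $1-\alpha$ and length $O_{\mathbb P}(n^{-(s-\beta)/(2s)})$. For $\Delta>0$,*
$$\mathbb P\big(\hat\theta_h-q^*_{1-\alpha}>\Delta\ \text{ or }\ \hat\theta_h-q_\alpha^*<-\Delta\big)\to
\begin{cases}0,&|\theta|<\Delta,\\ \alpha,&|\theta|=\Delta,\\ 1,&|\theta|>\Delta.\end{cases}$$

### 2.2 Sharpness of the Thresholds

In the next theorem the kernel is chosen first. The bandwidths and the estimator $\hat G_n$ may therefore be tailored to it.

**Theorem 2.4.** *Assume (A1), (A2) and $0<s<2\beta$. There is a bounded continuous kernel of order two such that the following holds for every deterministic sequence $h_n>e^{-n}$.*

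*(a) If $s<\phi\beta$, every sequence of possibly randomised estimators $\hat G_n$ is inconsistent at some $f$ for which (A3) and (A4) hold.*

*(b) The ordinary bootstrap is inconsistent at some $f$ for which (A3) and (A4) hold.*

*These densities can be taken bounded and positive, with finite moments of any prescribed order.*

Averaging this kernel over all pairs of $m$ arguments changes neither $\theta$ nor $\hat\theta_h$. Both thresholds are therefore sharp for every fixed order $m\ge2$.

**Remark: Conservative Inference.** Theorem 2.4 leaves room for conservative procedures. If $|k|\le1$ and $mr_n<1$, the proof of Theorem 2.1 gives an estimator $\tilde\theta$ with root mean squared error at most $C_0mr_n$ on $\mathcal F_L$. When $s$ and $L$ are known, $\tilde\theta\pm C_0mr_n/\sqrt\alpha$ thus has coverage at least $1-\alpha$, whatever the ratio $s/\beta$. The two densities used for the lower bound show that, for $\alpha<1/2$, the resulting test of $H_0(\Delta)$ has the optimal separation rate in the worst case over $k$ and $\Delta$.

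## 3 Consequences for Laplace errors

Bastian and Bissantz model the errors in the Hot Jupiter data by a bivariate Laplace law, so that $\beta=2$. For this case, the table shows whether suitable deterministic bandwidths $h_n>e^{-n}$ allow consistent estimation of $G_{n,f}$ for all bounded nondegenerate kernels.

| Smoothness | By the ordinary bootstrap | By some method |
|---|---|---|
| $s<1+\sqrt5$ | no | no |
| $1+\sqrt5\le s<4$ | no | yes |
| $s\ge4$ | yes | yes |

Their assumption $s=2$ falls in the first row. They also require $\sqrt{F(1-F)}$ to be integrable over the plane, where $F$ is the distribution function. No bivariate density meets this literally, as one sees by letting one argument tend to infinity. We read it as the moment condition that they offer as sufficient.

Under (2), Theorem 2.1(c) gives
$$\sqrt n\,h^{1+\beta}(\hat\theta_h-\theta)=O_{\mathbb P}(\sqrt n\,h^{3+\beta}+h)=o_{\mathbb P}(1).$$
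The nondegenerate normal limit in their Theorem 2.1 therefore cannot hold. This alone would not invalidate their bootstrap test, in which the normalisation cancels. The test can nevertheless fail.

**Corollary 3.1.** *Assume (A1), (A2), $s=2$ and $\beta>1$. There are a kernel of order two and a density satisfying (A3) and (A4), with finite moments of any prescribed order and $\theta>0$, and sample sizes $n_j\to\infty$, such that the following holds along $(n_j)$ for all bandwidths obeying (2).*

*The test that compares $|\hat\theta_h|-\Delta$ with the ordinary bootstrap quantile $q^*_{1-\alpha}$ rejects the true hypothesis $H_0(\Delta)$, $\Delta=\theta$, with probability tending to one. The normal interval based on the bootstrap mean squared error has coverage tending to zero.*

Our kernel is built for the purpose. It does not show that the procedure fails for Kendall's $\tau$ or Spearman's $\rho$, and it does not bear on the astronomical conclusions. Theorem 2.4 concerns the flat-top estimator $\hat\theta_h$, and we make no claim for data-driven bandwidths or other filters. The lower bounds of Theorem 2.1 apply to all estimators.

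## 4 Proofs

We write $P$ for the law of $Z_1$, $P^2=P\otimes P$, and $Pu=\int u\,dP$. Let $\mathbf e$ be the first unit vector and $v_t(x)=\cos(t\langle\mathbf e,x\rangle)$. Let $\mathrm{TV}_n(f,f')$ be the total variation distance between the laws of $n$ observations under $f$ and $f'$. Constants $c,C$ may change from line to line, and $c_1>0$ is a sufficiently small constant.

**Proof of Theorem 2.1.**

*Upper bound in (a).* If $mr_n\ge1$, use $\tilde\theta=0$. Otherwise $m\le n$. Clip $k$ to $[-M,M]$ with $M=(mr_n)^{-1/p}$, and call the result $k^M$. This changes $\theta$ by at most $M^{1-p}=Mmr_n$, and not at all if $p=\infty$.

With $h=n^{-1/(2s+2\beta)}$, let $\tilde\theta$ be the U-statistic of the $Z_i$ with kernel
$$(z_1,\dots,z_m)\mapsto\int k^M(x)\prod_{i=1}^mD_h(x_i-z_i)\,dx.$$
Its mean is $\int k^Mf_h^{\otimes m}$. By Lemma 4.1, this differs from $\int k^Mf^{\otimes m}$ by at most $M\{(1+Cr_n)^m-1\}\le CMmr_n$.

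Two summands sharing $j\ge1$ observations have covariance at most
$$M^2\|D_h\|_1^{2j}\|f_h\|_1^{2(m-j)}\le CM^2(Ch^{-2\beta})^j.$$
The fraction of such pairs is at most $\binom mj(m/n)^j\le(m^2/n)^j/j!$. Since $h^{-2\beta}/n=r_n^2$,
$$\operatorname{Var}\tilde\theta\le CM^2\big(e^{Cm^2r_n^2}-1\big)\le C(Mmr_n)^2.$$
The root mean squared error is thus at most $CMmr_n=C(mr_n)^{1-1/p}$.

*Lower bound in (a).* Take $w$ and $N$ from Lemma 4.3. Let $B$ be a ball about the origin, so small that every translate of $2B$ has $\psi$-mass at most $1/4$. Multiply $w$ by a smooth cutoff with values in $[0,1]$ that is zero on $B$ and one outside $2B$, and normalise to obtain a density $f_*$. If $\mathbb P(|\varepsilon_1|\le R)\ge1/2$, then
$$\psi*f_*(z)\ge\tfrac14\inf_{|y|\le R}w(z-y)\ge c(1+|z|)^{-2N}.$$

Let $\chi$ be a smooth even density supported in $B$. With $T=n^{1/(2s+2\beta)}$ and $a=c_1\min\{r_n,1/m\}$, define
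$$f_\pm(x)=(1-a)f_*(x)+a\chi(x)\{1\pm\sin(T\langle\mathbf e,x\rangle)\}.$$
By Lemma 4.3(ii), these densities lie in $\mathcal F_L$ for a fixed large $L$, and $\mathrm{TV}_n(f_+,f_-)\le Cc_1\le1/2$.

The set $A=\{x\in B:\sin(T\langle\mathbf e,x\rangle)>0\}$ has probabilities $\pi_\pm\le a$ under $f_\pm$, and
$$\pi_+-\pi_-=2a\int\chi(x)\{\sin(T\langle\mathbf e,x\rangle)\}_+\,dx\ge ca.$$
The last step holds because the integral is positive and continuous in $T\ge1$ and has a positive limit as $T\to\infty$.

Let $k$ equal $(ma)^{-1/p}$ if at least one argument lies in $A$, and zero otherwise. Its $L^p$-norm is at most one under both densities. Moreover,
$$\theta(f_+)-\theta(f_-)\ge(ma)^{-1/p}\,m(1-a)^{m-1}(\pi_+-\pi_-)\ge c(ma)^{1-1/p}.$$
By Le Cam's two-point inequality, every estimator has risk at least a quarter of this difference at $f_+$ or at $f_-$.

*Part (b).* Choose $n_j$ such that the frequencies $T_j=n_j^{1/(2s+2\beta)}$ increase by at least one at each step and $\eta_{n_j}\le c_14^{-j}/8$. For $\omega\in\{0,1\}^{\mathbb N}$ set
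$$k(x,y)=\sum_{j\ge1}2^{-j-1}\{v_{T_j}(x)+v_{T_j}(y)\},\qquad f_\omega=w\Big(1+c_1\sum_{j\ge1}\omega_j2^{-j}T_j^{-s}v_{T_j}\Big).$$
By Lemma 4.3, flipping $\omega_j$ changes $\theta$ by $c_14^{-j}r_{n_j}/2$, while $\mathrm{TV}_{n_j}\le Cc_1\le1/2$. Apply Lemma 4.4 to the events $\{|\tilde\theta_{n_j}-\theta(f_\omega)|\le\eta_{n_j}r_{n_j}\}$.

*Part (c).* Insert $\hat f_h=f+(f_h-f)+(\hat f_h-f_h)$ into $\theta$ and expand. In each term, integrate out the deterministic factors and apply Lemmas 4.1(ii) and 4.2. ∎

**Lemma 4.1.** *Assume (A1)–(A3) and $0<h\le1$.*

*(i) $\|D_h\|_1\le Ch^{-\beta}$, and $h^\beta\int_{|x|>1}|D_h|\to0$ as $h\to0$.*

*(ii) $\|f_h-f\|_1\le C\|f\|_{(s)}h^s$, and $\|f_h-f\|_1=o(h^s)$ for fixed $f$.*

*(iii) For a fixed bounded function $\kappa$ put*
$$\kappa_{h,b}(z,z')=\iint\kappa(x,y)D_h(x-z)D_b(y-z')\,dx\,dy.$$
*Then $\|\kappa_{h,b}\|_{L^2(P^2)}=o((hb)^{-\beta})$ as $h,b\to0$.*

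*Proof.* (i) Split $\Phi_{D_h}$ by a smooth dyadic partition of unity into pieces supported where $1+|t|\asymp2^j$. Only pieces with $2^j\le C/h$ occur. By (A1) and (A2), the derivatives of order $\nu$ of the $j$-th piece are bounded by $C_\nu2^{j(\beta-|\nu|)}$. Integration by parts bounds its inverse Fourier transform by $C2^{j(\beta+d)}(1+2^j|x|)^{-d-1}$. This function has integral $O(2^{j\beta})$, of which $O(2^{j(\beta-1)})$ comes from $|x|>1$. Summing over $j$ gives both claims.

(ii) The kernel $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Taylor's formula gives
$$\|f_h-f\|_1\le Ch^l\int|K(y)||y|^l\sum_{|\nu|=l}\sup_{0\le t\le1}\|\partial^\nu f(\cdot-thy)-\partial^\nu f\|_1\,dy.$$
Now use (A3) and dominated convergence.

(iii) The functions $(hb)^\beta\kappa_{h,b}$ are uniformly bounded, and $P^2$ has a density. It therefore suffices to show that they tend to zero in Lebesgue measure on each ball about the origin, say of radius $R$. By (i), restricting $\kappa$ to the ball of radius $R+2$ changes them there by $o(1)$, uniformly. The restricted function is square integrable, and the multiplier $(hb)^\beta\Phi_{D_h}(t)\Phi_{D_b}(t')$ is bounded and tends to zero pointwise. Plancherel's theorem finishes the proof. ∎

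For weights $\xi=(\xi_1,\dots,\xi_n)$ write
$$u_{h,\xi}=\frac1n\sum_{i=1}^n\xi_i\{D_h(\cdot-Z_i)-f_h\}.$$

**Lemma 4.2.** *Assume (A1) and (A2). Let the weight vectors $\xi^1,\dots,\xi^j$ be jointly independent of the data, with entries whose $2j$-th moments are uniformly bounded. For bounded $\kappa$ and $h_1,\dots,h_j\le1$,*
$$\mathbb E\Big(\int\kappa\;u_{h_1,\xi^1}\otimes\dots\otimes u_{h_j,\xi^j}\Big)^2\le C_j\|\kappa\|_\infty^2\prod_{i=1}^j\frac{h_i^{-2\beta}}n.$$

*Proof.* The square is $n^{-2j}$ times a sum over $2j$ observation indices. A term in which some index occurs only once has mean zero. There are $O(n^j)$ other terms. By Lemma 4.1(i), each has mean at most $C_j\|\kappa\|_\infty^2\prod_i h_i^{-2\beta}$. ∎

**Lemma 4.3.** *Assume (A2) and fix an integer $N>d/2$.*

*(i) There is an even density $w\asymp(1+|x|)^{-2N}$ with $|\partial^\nu w|\le C_\nu w$ for all $\nu$ and $\Phi_w(t)=0$ for $|t|\ge1$.*

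*(ii) Let $u$ be $w$ or a fixed smooth function of compact support. For $T\ge1$, let $u_T$ be its product with $\cos(T\langle\mathbf e,x\rangle)$ or $\sin(T\langle\mathbf e,x\rangle)$. Then $\|u_T\|_{(s)}\le CT^s$. If $f$ and $f+au_T$ are densities and $\psi*f\ge c(1+|x|)^{-2N}$, then*
$$\mathrm{TV}_n(f,f+au_T)\le C\sqrt n\,|a|\,T^{-\beta}.$$
*The condition on $\psi*f$ holds whenever $f\ge w/2$.*

*(iii) Let $\mathcal T\subset[1,\infty)$ have mutual distances at least one, and let $\sum_{t\in\mathcal T}|a_t|t^s\le1/2$. Then $f=w(1+\sum_t a_tv_t)$ is a density satisfying (A3), with $w/2\le f\le3w/2$ and $\int v_tf=a_t/2$ for $t\in\mathcal T$.*

*Proof.* (i) Take a real even Schwartz function whose Fourier transform is supported in the ball of radius $1/2$. Convolve its square with $(1+|x|^2)^{-N}$ and normalise.

(ii) Derivatives of $u_T$ of order $j$ have $L^1$-norm $O(T^j)$. Increments of those of order $l$ therefore have norm at most $CT^l\min\{1,T|y|\}$, which gives the first claim.

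By Plancherel's theorem, the chi-square divergence for one observation is at most
$$Ca^2\int|\psi*u_T|^2(1+|x|)^{2N}dx\le Ca^2\sum_\pm\sum_{|\nu|\le N}\big\|\partial^\nu\{\Phi_\psi\,\Phi_u(\cdot\pm T\mathbf e)\}\big\|_2^2.$$
We have $(1+|t|)^{-\beta}\le T^{-\beta}(1+|t\pm T\mathbf e|)^\beta$, and $(1+|t|)^\beta\partial^\nu\Phi_u\in L^2$ for $|\nu|\le N$. By (A2) the divergence is thus at most $Ca^2T^{-2\beta}$. It dominates the Kullback–Leibler divergence, so Pinsker's inequality gives the bound.

The last claim follows from $\psi*w(z)\ge\mathbb P(|\varepsilon_1|\le R)\inf_{|y|\le R}w(z-y)$.

(iii) The series converges absolutely in $\|\cdot\|_{(s)}$, and (A3) is preserved under such limits. Because of the support of $\Phi_w$, we have $\int wv_t=0$ and $\int wv_tv_{t'}=\frac12\mathbf 1\{t=t'\}$ for $t,t'\in\mathcal T$. ∎

The next lemma is the usual device for lower bounds at a fixed distribution; see, for example, Antos et al. (2000).

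**Lemma 4.4.** *Let $f_\omega$, $\omega\in\{0,1\}^{\mathbb N}$, be a measurable family of densities. Let $E_j(\omega)$ be events for the experiment with $n_j$ observations, jointly measurable in $\omega$ and the outcome. Suppose that for infinitely many $j$,*
$$E_j(\omega)\cap E_j(\omega')=\emptyset\quad\text{and}\quad\mathrm{TV}_{n_j}(f_\omega,f_{\omega'})\le1/2$$
*whenever $\omega,\omega'$ differ exactly at $j$. Then $\liminf_j\mathbb P_{f_\omega}(E_j(\omega))\le3/4$ for some $\omega$.*

*Proof.* For each such pair the two probabilities sum to at most $3/2$. Their average over independent fair bits $\omega_i$ is therefore at most $3/4$. Apply Fatou's lemma. ∎

### 4.1 Bootstrap

**Proof of Theorem 2.2.** Put $\rho=n^{-1/2}h^{-\beta}$ and $\delta=b^s+n^{-1/2}b^{-\beta}$. In both cases,
$$\delta=O(\rho),\qquad\rho\delta=O(n^{-1/2}),\qquad\rho^3=o(n^{-1/2}). \tag{4}$$
Indeed, $\sqrt n\rho\delta$ has order $n^{\beta/(2s)-s/(2s+2\beta)}$ in case (a) and $n^{\beta/s-1/2}$ in case (b). These are bounded exactly when $s\ge\phi\beta$ and $s\ge2\beta$, respectively. The last relation in (4) holds because $s>3\beta/2$.

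Let $\xi_i+1$ be the number of times that $Z_i$ is drawn. Since $\sum_i\xi_i=0$,
$$\hat f_h^*-\hat f_h=u_{h,\xi},\qquad \hat f_h-f_h=u_{h,\mathbf 1}.$$
The $\xi_i$ are centred and have bounded moments of every order, and $\operatorname{Var}(\sum\xi_iy_i)\le\sum y_i^2$ for constants $y_i$. Also, $\sum\xi_i^2$ is twice the number of pairs of draws that coincide. These coincidences are pairwise independent, so
$$n^{-1}\textstyle\sum_i\xi_i^2=1+O_{\mathbb P}(n^{-1/2}). \tag{5}$$

*Step 1: reduction to one quadratic function.* Let $\kappa(x,y)=\mathbb E\,k(x,y,X_3,\dots,X_m)$, write $\kappa[u,u']=\iint\kappa(x,y)u(x)u'(y)\,dx\,dy$, and put
$$Q(u)=m\,\kappa[f,u]+\tbinom m2\kappa[u,u].$$
The remainder $\theta(f+u)-\theta(f)-Q(u)$ consists of terms of degree at least three in $u$. By Lemmas 4.1 and 4.2, it is $O_{\mathbb P}(\rho^3)$ when $u$ is $\hat f_h-f$, $\hat f_b-f$ or $\hat f_b-f+u_{h,\xi}$. Since $\|f_h-f\|_1=o(n^{-1/2})$, we obtain
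$$\begin{aligned}
\hat\theta_h-\theta&=Q(u_{h,\mathbf 1})+o_{\mathbb P}(n^{-1/2}),\\
\hat\theta^*_{h,b}-\hat\theta_b&=Q(u_{h,\xi})+m(m-1)\,\kappa[u_{h,\xi},\hat f_b-f]+o_{\mathbb P}(n^{-1/2}).
\end{aligned}$$

We show that the cross term is negligible. By Lemmas 4.1(ii) and 4.2, $\kappa[u_{h,\xi},f_b-f]=o_{\mathbb P}(\rho\delta)$. If a bar denotes centring under $P$ in both arguments, the rest of the cross term is
$$\kappa[u_{h,\xi},u_{b,\mathbf 1}]=n^{-2}\sum_{i,j}\xi_i\bar\kappa_{h,b}(Z_i,Z_j).$$
Its off-diagonal part has second moment at most $Cn^{-2}P^2\kappa_{h,b}^2=o(\rho^2\delta^2)$, by Lemma 4.1(iii). Given the data, its diagonal part is centred with variance at most $Cn^{-3}(hb)^{-2\beta}\le C\rho^2\delta^2/n$. By (4), the cross term is $o_{\mathbb P}(n^{-1/2})$. This includes the boundary cases $s=\phi\beta$ and $s=2\beta$.

*Step 2: location and scale.* We have
$$Q(u_{h,\xi})=\sum_i\xi_i\ell(Z_i)+\sum_{i,j}\xi_i\xi_jH(Z_i,Z_j),$$
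where
$$\ell(z)=\frac mn\,\kappa[f,D_h(\cdot-z)-f_h],\qquad H=\tbinom m2n^{-2}\bar\kappa_{h,h}.$$
Lemma 4.1 gives $\|\ell\|_\infty\le C\rho/\sqrt n$ and $\|H\|_\infty\le C\rho^2/n$. Define
$$\sigma_n^2=nP\ell^2+2n^2P^2H^2=O(\rho^2),\qquad\Gamma_n=n\,\mathbb EH(Z_1,Z_1)=O(\rho^2).$$

The conditional mean of $\kappa[f,D_h(\cdot-Z_1)]$ given $X_1$ is $(K_h*k_f)(X_1)$, which converges boundedly and almost surely to $k_f(X_1)$. Conditioning does not increase variance, so (A4) yields
$$\liminf n\sigma_n^2\ge m^2\operatorname{Var}k_f(X_1)>0.$$

By (5) and Chebyshev's inequality, $\sum_i\xi_i^2H(Z_i,Z_i)=\Gamma_n+O_{\mathbb P}(\rho^2n^{-1/2})$. The same holds for the weights $\mathbf 1$. Hence
$$\frac{\hat\theta_h-\theta-\Gamma_n}{\sigma_n}=J_{\mathbf 1}+o_{\mathbb P}(1),\qquad\frac{\hat\theta^*_{h,b}-\hat\theta_b-\Gamma_n}{\sigma_n}=J_\xi+o_{\mathbb P}(1), \tag{6}$$
where $J_\xi$ is the statistic of Lemma 4.5 for $\ell/\sigma_n$ and $H/\sigma_n$. That lemma applies with $\eta_n=O(\rho)$.

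*Step 3: conclusion.* We use the two-copies argument of Hoeffding (1952). Let $\xi'$ come from a second, independent resample. Besides (5), we have $n^{-1}\sum\xi_i\xi_i'=O_{\mathbb P}(n^{-1/2})$ and $n^{-1}\sum\xi_i^4=O_{\mathbb P}(1)$. The weights are independent of the data, and Lemma 4.5 holds along every admissible deterministic sequence. It therefore applies to $(\xi,\xi')$ by conditioning. It also applies to $\mathbf 1$, paired with the weights $(-1)^i$.

Every subsequence has a further subsequence along which the variables $Y_n$ of that lemma converge in law, with continuous limiting distribution function $G$. Along it, (6) gives, for each $t$,
$$G_{n,f}(\Gamma_n+\sigma_nt)\to G(t),\qquad\mathbb E\,\hat G_n(\Gamma_n+\sigma_nt)^j\to G(t)^j\quad(j=1,2).$$
Thus $\hat G_n(\Gamma_n+\sigma_nt)\to G(t)$ in probability. Since $G$ is continuous, both convergences are uniform in $t$. ∎

**Proof of Corollary 2.3.** Along the subsequences above, $\hat G_n(\hat\theta_h-\theta)$ converges to the uniform law, and the largest jump of $\hat G_n$ tends to zero in probability. Hence $\mathbb P(\hat\theta_h-\theta<q_\alpha^*)$ and $\mathbb P(\hat\theta_h-\theta\le q_\alpha^*)$ both tend to $\alpha$. By (6), the error and the quantiles are $O_{\mathbb P}(\rho)$, and $\rho\asymp n^{-(s-\beta)/(2s)}$. All claims follow. ∎

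The last lemma is an invariance principle in the manner of Rotar' (1979) and Mossel et al. (2010).

**Lemma 4.5.** *Let $\ell$ and the symmetric function $H$ depend on $n$, with $P\ell=0$, $PH(z,\cdot)=0$ for all $z$, and*
$$nP\ell^2+2n^2P^2H^2=1,\qquad\eta_n:=\|\ell\|_\infty+\sqrt n\|H\|_\infty\to0.$$
*Put $J_\xi=\sum_i\xi_i\ell(Z_i)+\sum_{i\ne j}\xi_i\xi_jH(Z_i,Z_j)$.*

*There is a tight sequence $Y_n$, all of whose weak limits are atomless, with the following property. If deterministic weights satisfy*
$$\tfrac1n\textstyle\sum\xi_i^2\to1,\quad\tfrac1n\sum\xi_i'^2\to1,\quad\tfrac1n\sum\xi_i\xi_i'\to0,\quad\tfrac1n\sum(\xi_i^4+\xi_i'^4)=O(1),$$
*then the characteristic functions of $(J_\xi,J_{\xi'})$ and of two independent copies of $Y_n$ differ pointwise by $o(1)$.*

*Proof.* Replace $\ell$ and $H$ by their conditional expectations with respect to a sufficiently fine finite partition and its square. This preserves the centring and the uniform bounds, and it changes $J_\xi$ by $o(1)$ in $L^2$. We may then view $\mu_i=\delta_{Z_i}-P$ as a finite-dimensional vector and write
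$$J_\xi=\sum_i\xi_i\mu_i(\ell)+\sum_{i\ne j}\xi_i\xi_j(\mu_i\otimes\mu_j)(H).$$

Replace the $\mu_i$, one at a time, by independent centred Gaussian vectors $W_i$ with the same covariance. At every stage $J_\xi$ is affine in $\mu_i$, with linear part $\xi_i\mu_i(a_i)$, where
$$a_i(z)=\ell(z)+2\sum_{j\ne i}\xi_j\mu_j(H(z,\cdot)).$$
For a $P$-centred function $a$, both kinds of vector satisfy $\mathbb E\mu(a)^2=Pa^2$ and $\mathbb E\mu(a)^4\le3Pa^4$. Expanding the moments of the independent sum in $a_i$ gives
$$\mathbb E\mu_i(a_i)^2\le C/n,\qquad\mathbb E\mu_i(a_i)^4\le C(P\ell^4+n^2P^2H^4)\le C\eta_n^2/n.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\mu_i(a_i)|^3\le C\eta_n/n$. The same bounds hold for $\xi'$. First and second moments match at each replacement, so Taylor's formula bounds the total change in the joint characteristic function, at a fixed argument, by $C\eta_nn^{-1}\sum(|\xi_i|^3+|\xi_i'|^3)\to0$.

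For a centred Gaussian vector $W$ let
$$Y(W)=\sqrt n\,W(\ell)+n\{W^{\otimes2}(H)-\mathbb EW^{\otimes2}(H)\},$$
and set $Y_n=Y(W_1)$. This variable is centred and its variance tends to one. After all replacements, $J_\xi$ differs from $Y(n^{-1/2}\sum\xi_iW_i)$ by a centred variable of variance $2\sum\xi_i^4\,P^2H^2=O(1/n)$.

The two weighted Gaussian sums have the joint law of $(\alpha_1W_1,\ \alpha_2W_2+\alpha_3W_1)$, where $\alpha_1,\alpha_2\to1$ and $\alpha_3\to0$. Replacing these coefficients by their limits changes the two values of $Y$ by $o(1)$ in $L^2$. This proves the comparison.

Finally, by Carbery and Wright (2001, Theorem 8), every nonzero polynomial $V$ of degree at most two in Gaussian variables satisfies $\mathbb P(|V|\le x\|V\|_2)\le C\sqrt x$, with an absolute constant $C$. Taking $V=Y_n-t$ shows that no weak limit of $Y_n$ has an atom. ∎

### 4.2 The counterexample

**Proof of Theorem 2.4.**

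*The kernel.* Let $\gamma_*=\min\{1/(2s),1/(2\beta)\}$. Choose $0<\gamma_1<\gamma_2$ with
$$\frac1{2s+2\beta}<\gamma_2<\gamma_*,\qquad\beta(\gamma_1+\gamma_2)>\frac12. \tag{7}$$
This is possible because $s<2\beta$. If $s<\phi\beta$, then $\beta\{\gamma_*+1/(2s+2\beta)\}>1/2$, and we require in addition that
$$\gamma_1<\frac1{2s+2\beta}. \tag{8}$$
In either case $\gamma_2$ may be taken arbitrarily close to $\gamma_*$. Fix $\gamma>0$ with $s\gamma_2\le\frac12-3\gamma$ and $\beta(\gamma_1+\gamma_2)\ge\frac12+2\gamma$.

Take $n_1$ large and $n_{j+1}\ge\exp(\exp n_j)$, and put
$$R_j=\log n_j,\qquad S_j=n_j^{\gamma_1},\qquad T_j=n_j^{\gamma_2},\qquad U_j=2T_j/t_0.$$
Then $2^j\le\log n_j$, and the frequencies $1,R_1,S_1,T_1,U_1,R_2,\dots$ increase by at least one at each step. Let $k$ be the symmetrisation of
$$1+v_1(x)+\sum_{j\ge1}2^{-j}\big\{v_{S_j}(x)v_{T_j}(y)+v_{R_j}(x)v_{U_j}(y)\big\}.$$
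It is bounded and continuous. With $F(t)=\int v_tf$,
$$\theta(f)=1+F(1)+\sum_{j\ge1}2^{-j}\{F(S_j)F(T_j)+F(R_j)F(U_j)\}. \tag{9}$$

All densities below are of the form in Lemma 4.3(iii), with $F(1)=0$ and $F(T_i)=0$ for all $i$. They are bounded and positive, and they have the prescribed moments if $N$ is large. The function $k_f$ is an absolutely convergent cosine series with coefficient $1/2$ at frequency one. It is therefore continuous and not constant, so (A4) holds.

*The estimator.* Fix the bandwidths. Throughout, $n=n_j$, $h=h_{n_j}$ and $j$ is large. Let $P_n$ be the empirical measure and put
$$\lambda(t)=\Phi_K(ht\mathbf e),\qquad\Lambda(t)=\frac{\lambda(t)}{\Phi_\psi(t\mathbf e)},\qquad\mathbb G(t)=\sqrt n(P_n-P)v_t.$$
Then $\mathbb E\,\mathbb G(t)^2\le1$, and $\hat\theta_h$ is given by (9) with $F$ replaced by
$$\hat F(t)=\Lambda(t)P_nv_t=\lambda(t)F(t)+n^{-1/2}\Lambda(t)\mathbb G(t).$$
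The terms with index above $j$ vanish, because $hR_{j+1}>1$. Those with index below $j$ involve only frequencies up to $\log n$, at which $\Lambda$ and $|\hat F|$ are $O((\log n)^\beta)$. Therefore
$$\hat\theta_h=V_j+2^{-j}\big\{\hat F(S_j)\hat F(T_j)+\hat F(R_j)\hat F(U_j)\big\}+\mathrm{Rem}_j, \tag{10}$$
where, uniformly over our densities,
$$V_j=1+\sum_{i<j}2^{-i}\lambda(R_i)\lambda(U_i)F(R_i)F(U_i),\qquad\mathbb E\,\mathrm{Rem}_j^2\le\frac{C(\log n)^{4\beta}}n.$$
The same decomposition holds for $\hat\theta^*_{h,h}$, with $\mathbb G$ replaced by $\mathbb G+\mathbb G^*$, where $\mathbb G^*(t)=\sqrt n(P_n^*-P_n)v_t$.

We distinguish two cases according to the deterministic numbers $A_j=\Lambda(S_j)\Lambda(T_j)/n_j$.

*Case I: $A_j\le n_j^{\gamma-1/2}$ for infinitely many $j$.* Consider only these $j$. If $hT_j\le t_0$, we would have $A_j\ge cn^{2\gamma-1/2}$, which is impossible for large $j$. Hence $hU_j>2$ and $\hat F(U_j)=0$. Take
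$$f_\omega=w\Big(1+c_1\sum_{i\ge1}2^{-i}\big(R_i^{-s}v_{R_i}-\omega_iU_i^{-s}v_{U_i}\big)\Big). \tag{11}$$
Here $F(S_j)=F(T_j)=0$, so (10) gives $\mathbb E|\hat\theta_h-V_j|\le Cn^{\gamma-1/2}$. The number $V_j$ does not depend on $\omega_j$. On the other hand,
$$\theta(f_\omega)=1-\sum_i\omega_iB_i,\qquad B_i=c_1^22^{-3i-2}(R_iU_i)^{-s},$$
and $B_j\ge c(\log n)^{-3-s}n^{-s\gamma_2}\ge n^{2\gamma-1/2}$ for large $j$.

Let $\omega,\omega'$ differ exactly at $j$. The two laws of $\hat\theta_h-\theta$ concentrate within $o(B_j)$ of two points at distance $B_j$. Thus $\|G_{n,f_\omega}-G_{n,f_{\omega'}}\|_\infty\to1$, uniformly in $\omega$. By Lemma 4.3 and (7),
$$\mathrm{TV}_n(f_\omega,f_{\omega'})\le C\sqrt n\,U_j^{-s-\beta}\to0.$$
Apply Lemma 4.4 to the events $\{\|\hat G_n-G_{n,f_\omega}\|_\infty\le1/4\}$. It shows that every estimator is inconsistent at some $f_\omega$, which proves both (a) and (b) in this case.

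*Case II: $A_j>n_j^{\gamma-1/2}$ for all large $j$.* Now $\lambda(T_j)>0$, so $hT_j\le1$ and hence $\lambda(S_j)=1$.

Suppose first that $s<\phi\beta$, and take
$$f_\omega=w\Big(1+c_1\sum_{i\ge1}\frac{\omega_i\,v_{S_i}}{\sqrt{n_i}\,\Phi_\psi(S_i\mathbf e)}\Big).$$
Lemma 4.3(iii) applies because $\sum_in_i^{(s+\beta)\gamma_1-1/2}<\infty$ by (8). Here $\theta=V_j=1$ and, by (7),
$$\mathbb E|\hat F(R_j)\hat F(U_j)|\le C(\log n)^\beta n^{\beta\gamma_2-1}=o(n^{-1/2}).$$
Since $2^{-j}A_j\ge n^{\gamma-1/2}/\log n$, equation (10) gives, uniformly in $\omega$,
$$\frac{2^j}{A_j}(\hat\theta_h-\theta)=\big(\mathbb G(S_j)+c_1\omega_j/2\big)\,\mathbb G(T_j)+o_{\mathbb P}(1). \tag{12}$$

We have $|Pv_t|\le\Phi_\psi(t\mathbf e)\to0$ as $t\to\infty$. Applying this at $S_j$, $T_j$, $2S_j$, $2T_j$ and $T_j\pm S_j$ shows that the covariance matrix of $(v_{S_j},v_{T_j})$ under $P$ tends to $\frac12I_2$. The summands are bounded, so $(\mathbb G(S_j),\mathbb G(T_j))$ converges in law, uniformly in $\omega$, to independent $\mathcal N(0,\frac12)$ variables $(\zeta_1,\zeta_2)$.

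The two possible limits in (12) are $\zeta_1\zeta_2$ and $(\zeta_1+c_1/2)\zeta_2$. They are continuous and have different variances, so their Kolmogorov distance is some $3\delta_0>0$. Flipping $\omega_j$ therefore changes $G_{n,f_\omega}$ by more than $2\delta_0$ for large $j$, while $\mathrm{TV}_n\le Cc_1\le1/2$ by Lemma 4.3. Lemma 4.4, applied to the events $\{\|\hat G_n-G_{n,f_\omega}\|_\infty\le\delta_0\}$, proves (a).

For (b) in Case II, take $f=w$, for which (8) is not needed. Then (12) holds with $\omega_j=0$, and the limit $\zeta_1\zeta_2$ has variance $1/4$.

The empirical covariance matrix of $(v_{S_j},v_{T_j})$ also tends to $\frac12I_2$ in probability. By the conditional central limit theorem, $(\mathbb G^*(S_j),\mathbb G^*(T_j))$ converges, jointly with $(\mathbb G(S_j),\mathbb G(T_j))$, to an independent copy $(\zeta_1',\zeta_2')$. The bootstrap version of (10) gives, unconditionally,
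$$\frac{2^j}{A_j}(\hat\theta^*_{h,h}-\hat\theta_h)\ \xrightarrow{d}\ (\zeta_1+\zeta_1')(\zeta_2+\zeta_2')-\zeta_1\zeta_2.$$
This limit has variance $3/4$. Consistency would imply $\|\mathbb E\hat G_n-G_{n,f}\|_\infty\to0$, and hence equality of the two limit laws. This contradiction proves (b). ∎

**Proof of Corollary 3.1.** Since $\beta>1$, we have $s<2\beta$ and $\gamma_*>1/(2+2\beta)$. Use the kernel above with $\gamma_2>1/(2+2\beta)$, and the density (11) with all $\omega_i=1$. Then $\theta=1-\sum_iB_i>0$.

Under (2) we have $hT_j\to\infty$, so the term with index $j$ in (10) vanishes for both the sample and the resample. Since $0\le\lambda\le1$,
$$V_j-\theta=\sum_{i<j}\{1-\lambda(R_i)\lambda(U_i)\}B_i+\sum_{i\ge j}B_i\ge B_j\ge n^{2\gamma-1/2}.$$
Both $\hat\theta_h-V_j$ and $\hat\theta^*_{h,h}-\hat\theta_h$ have second moment $O((\log n)^{4\beta}/n)=o(B_j^2)$. Hence $\hat\theta_h-\theta\ge B_j/2$ with probability tending to one, whereas the bootstrap quantiles and the bootstrap root mean squared error are $o_{\mathbb P}(B_j)$. ∎

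## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83, 91–100.

Arcones, M. A. and Giné, E. (1992). On the bootstrap of U and V statistics. *Ann. Statist.* 20, 655–674.

Bastian, P. and Bissantz, N. (2025). Detecting relevant dependencies under measurement error with applications to the analysis of planetary system evolution. arXiv:2504.05055.

Bretagnolle, J. (1983). Lois limites du bootstrap de certaines fonctionnelles. *Ann. Inst. H. Poincaré B* 19, 281–296.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

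Cattaneo, M. D., Crump, R. K. and Jansson, M. (2014). Bootstrapping density-weighted average derivatives. *Econometric Theory* 30, 1135–1164.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* 86, 955–995.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Härdle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.* 19, 778–796.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Kitagawa, T., Nybom, M. and Stuhler, J. (2018). Measurement error and rank correlations. cemmap working paper CWP28/18.

Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* 34, 2554–2591.

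Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45, 1516–1541.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 511–530.
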